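# LIMITS OF UNIVERSAL ROUNDING FOR MULTILAYER CORRELATION CLUSTERING: 2.0007 FOR CLUSTER COVERS AND 17/8 FOR METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal rounding turns a fractional clustering into one partition that approximates it under every probability-weighted objective. Cluster-LP covers admit factor 2.030, and it was left open whether they admit factor 2. We show that they do not: an explicit cover on 34 vertices forces a factor above 2.0007. A second construction, on a finite affine plane, shows that the worst-layer integrality gap of the cluster LP exceeds 2.000005. We also bound this gap by 2.025, without computer assistance, so neither end of the known interval $[2,2.030]$ is its value. For the metric LP we prove larger lower bounds: $17/8$ for universal rounding and $72/35>2.057$ for the worst-layer gap. Thus the factor 2.030 can be neither lowered to 2 nor obtained from the triangle inequality alone.

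## 1 INTRODUCTION

Several sources of evidence may disagree about which objects belong together. Multilayer correlation clustering (Miyauchi et al., 2026) treats each source as an instance of correlation clustering (Bansal et al., 2004) and asks for a partition that serves them all. We work throughout with probability weights, under which the costs of joining and of separating a pair add up to one.

Anonymous (2027) rounds every cluster-LP cover to a single partition that costs at most 2.030 times as much as the cover in every possible layer. Their two-vertex example shows that no factor below 2 is possible. They leave factor two open, and place the integrality gap for the largest layer cost in $[2,2.030]$.

**The obstacle: the usual examples stop at two.** The standard gap instances for correlation clustering have all distances in $\{0,1/2,1\}$. Every such solution has a universal 2-rounding: join exactly the pairs at distance zero. A counterexample must leave these values, but the triangle inequality works against it. If two distances at a vertex drop below $1/2$, the opposite pair moves away from distance one. It then adds fractional cost in every layer.

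**Our results.** We give a 34-vertex cover with no universal 2.0007-rounding (Theorem 1). We place the worst-layer gap of the cluster LP in $(2.000005,\,2.025]$ (Theorem 2). For general pseudometrics, both the universal factor and the gap exceed 2.030 (Theorem 3). Finally, recognizing the covers that do admit factor two is NP-complete (Corollary 4).

The excess over two that we prove for covers is small, and we determine none of these constants exactly. The lower bounds concern the relaxations. They are not hardness-of-approximation results for the multilayer problem.

**Technical approach.** We start from a half-integral cover on five classes of vertices that no distribution over partitions can match. We mix it with four partitions and choose unequal class sizes, so that only five pairs leave distance one. Every partition then has a layer on which it loses more than a factor of two.

This does not yet give an integrality gap, because those layers have different fractional costs. We equalize them with a gadget that trades integral cost for fractional cost at a chosen rate. The upper bound exploits the same distinction. It builds two partitions, with different multiplicative and additive guarantees, and keeps the better one.

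### 1.1 Related work

**Single-layer gaps.** The gap of the metric LP lies between 2 (Charikar et al., 2005) and 2.06 (Chawla et al., 2015). Cao et al. (2025) introduced the cluster LP and proved a lower bound of $4/3$, using half-integral covers of line graphs. Our starting cover is of that kind. García-Soriano & Schohn (2026) proved the upper bound 1.3865, and Azizeddin & Kipouridis (2027) showed that the gap is exactly $4/3$.

**Simultaneous guarantees.** Chakrabarty & Swamy (2019) use deterministic rounding that ignores the objective's weights for ordered optimization. In our setting, the closest work is Anonymous (2027), who also observe that the metric rounding of Miyauchi et al. (2026) is universal with factor four. Table 1 compares these bounds with ours.

Table 1: Bounds for probability weights.

| Quantity | Previously | This paper |
|---|---|---|
| Universal factor, cluster covers | $[2,\ 2.030]$ | $>2.0007$ |
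| Worst-layer gap, cluster LP | $[2,\ 2.030]$ | $(2.000005,\ 2.025]$ |
| Universal factor, metrics | $[2,\ 4]$ | $[17/8,\ 3]$ |
| Worst-layer gap, metric LP | $[2,\ 4]$ | $[72/35,\ 3]$ |

**Ingredients.** Our upper bounds use the following known tools:

- the excess identity of Anonymous (2027);
- the support-set rounding and pair budgets of Cao et al. (2025);
- the triangle analysis of pivots (Ailon et al., 2008; van Zuylen & Williamson, 2009);
- conditional variances (Cao et al., 2025; García-Soriano & Schohn, 2026).

The new step there is to run the two roundings at different multipliers. The graph in our equalizing gadget is a standard strongly regular graph (see Krivelevich & Sudakov, 2006). We prove every property of these tools that we use.

## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Model and notation

**Layers and costs.** Let $\mathcal E=\binom V2$. A *layer* is a vector $a\in[0,1]^{\mathcal E}$. It is *signed* if all its entries are 0 or 1. For distances $x\in[0,1]^{\mathcal E}$, put $y_e=1-x_e$ and

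$$D_a(x)=\sum_{e}\big[(1-a_e)x_e+a_ey_e\big].$$

A partition $C$ has distance 0 on joined pairs and 1 on separated pairs. For a given finite set of layers, $\Phi_\infty(x)$ is the largest value of $D_a(x)$ over the set.

**Two relaxations.** The metric LP allows every pseudometric with values in $[0,1]$. The cluster LP allows those induced by a *cover*: weights $z_S\ge0$ on nonempty sets with

$$\sum_{S\ni u}z_S=1\quad(u\in V),\qquad y_{uv}=\sum_{S\supseteq\{u,v\}}z_S .$$

We define $y_{uvw}$ in the same way. An *explicit* cover lists its positive weights, which are rational. Both relaxations are closed under disjoint unions, with distance one between the components.

**Four constants.** The *universal factor* of a relaxation is the infimum of the $\rho$ such that every feasible $x$ has a partition $C$ with $D_a(C)\le\rho D_a(x)$ for all layers. Its *worst-layer gap* is the infimum of the $\gamma$ such that $\min_C\Phi_\infty(C)\le\gamma\Phi_\infty(x)$ for every feasible $x$ and every finite set of layers. We denote these by $\rho_{\rm cl},\rho_{\rm met}$ and $\Gamma_{\rm cl},\Gamma_{\rm met}$. For each relaxation, $\Gamma\le\rho$.

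**Excess.** For $\mu\ge1$, let

$$\varphi_\mu(y)=\max\{1-\mu y,\,-\mu(1-y)\},\qquad \psi_\mu(y)=\varphi_\mu(1-y).$$

Maximizing over each $a_e$ separately, as in Anonymous (2027, Lemma 4), gives

$$\operatorname{Exc}_\mu(C):=\max_a\{D_a(C)-\mu D_a(x)\}=\sum_{e\text{ joined}}\varphi_\mu(y_e)+\sum_{e\text{ separated}}\psi_\mu(y_e).\tag{1}$$

Terminating decimals are exact throughout.

### 2.2 Main results

**Theorem 1 (No universal factor two).** *There is an explicit cover on 34 vertices such that every partition $C$ has a signed layer $a$ with*

$$D_a(C)\ge\frac{5696}{2847}\,D_a(x)>0 .$$

*Hence $\rho_{\rm cl}>2.0007$.*

**Theorem 2 (Worst-layer gap of the cluster LP).**

*(i) $\Gamma_{\rm cl}>2.000005$, already for signed layers.*

*(ii) Every cover has two partitions $C_1,C_2$ such that, for every finite set of layers,*

$$\min\{\Phi_\infty(C_1),\Phi_\infty(C_2)\}\le2.025\,\Phi_\infty(x).$$

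*For an explicit cover they can be found in deterministic polynomial time. In particular, $\Gamma_{\rm cl}\le2.025$.*

**Theorem 3 (Metrics are strictly weaker).** *We have $17/8\le\rho_{\rm met}\le3$ and $\Gamma_{\rm met}\ge72/35$. Both lower bounds hold for signed layers.*

**Corollary 4.** *It is NP-complete to decide whether an explicit cover admits a universal 2-rounding.*

Section 3 proves Theorem 1 and Corollary 4. Section 4 proves Theorem 2(i), and Section 5 proves the metric lower bounds. Both upper bounds are proved in Section 6.

## 3 A COVER WITH NO UNIVERSAL 2-ROUNDING

### 3.1 The cover

Take five classes $H,A,B,B',A'$ of sizes $28,1,2,2,1$, and write unions by juxtaposition. Let $z^\circ$ give weight $1/2$ to each of

$$HAB,\qquad HA'B',\qquad BB',\qquad A,\qquad A'.$$

This is a cover. Call a pair *inner*, *middle* or *far* if its distance under $z^\circ$ is $0$, $1/2$ or $1$, respectively. On the classes, the middle pairs form the path $A,B,B',A'$ together with a hub $H$ adjacent to all four.

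No random partition has these distances. To see this, consider for each path class the event that it is joined to $H$. These events have probability $1/2$, so those of two far classes are complementary. Following the far pairs $B'A$, $AA'$, $A'B$ shows that exactly one of $B,B'$ is joined to $H$. Thus $B$ and $B'$ are never together, although their distance is $1/2$.

We turn this obstruction into a cost by perturbing $z^\circ$. Regard the partitions

$$P_1=\{HABB',A'\},\quad P_2=\{HA'BB',A\},\quad P_3=\{HAA',BB'\},\quad P_4=\{HBB',A,A'\}$$

as covers. For $0<\theta\le1/448$, define the cover

$$z^\theta=(1-22\theta)\,z^\circ+\theta\,(5P_1+5P_2+10P_3+2P_4).\tag{2}$$

It has $y_e=1$ on inner pairs, $y_e=1/2+\theta\beta_e$ on middle pairs, and $y_e=\theta\beta_e$ on far pairs, where $\beta$ is given in Table 2.

Table 2: The perturbation.

| Classes | Type | Number of pairs | $\beta_e$ | Sum of $\beta_e$ |
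|---|---|---|---|---|
| $H$–$A$ and $H$–$A'$ | middle | 28 each | 4 | 112 each |
| $H$–$B$ and $H$–$B'$ | middle | 56 each | 1 | 56 each |
| $B$–$B'$ | middle | 4 | 11 | 44 |
| $A$–$B$ and $A'$–$B'$ | middle | 2 each | −6 | −12 each |
| $A$–$B'$ and $A'$–$B$ | far | 2 each | 5 | 10 each |
| $A$–$A'$ | far | 1 | 10 | 10 |

There are 176 middle pairs, and $\beta$ sums to 356 over them. Over the far pairs it sums to 30.

### 3.2 One layer against each partition

A *defect* of a partition $C$ is a separated inner pair or a joined far pair. Let $\kappa(C)$ be the minimum of 2 and the number of defects. Let $\beta(C)$ be the sum of $\beta_e$ over the middle pairs that $C$ joins.

**Lemma 5.** *Every partition satisfies $\beta(C)\le156+112\,\kappa(C)$.*

*Proof.* The positive values of $\beta$ on middle pairs sum to 380. This settles the case $\kappa=2$. Otherwise $H$ lies inside one part $K$, since splitting $H$ creates at least 27 defects.

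Suppose that $\kappa=1$. If $K$ misses $A$ or $A'$, then $\beta(C)\le380-112=268$. If $K$ contains both, then the pair $AA'$ is the only defect. So $K$ avoids $B\cup B'$, and again $\beta(C)\le380-112$.

Suppose that $\kappa=0$. All classes are intact. The part $K$ contains either at most one path class or two consecutive ones.

- If it contains at most one, then $\beta(C)\le112+44=156$.
- If $K=HBB'$, then $\beta(C)=56+56+44=156$.
- If $K=HAB$ or $K=HA'B'$, then $B$ and $B'$ are separated, and $\beta(C)\le112+56-12=156$. □

**Lemma 6.** *Let $x$ be induced by $z^\theta$. Every partition $C$ has a signed layer $a$ with*

$$D_a(C)\ge176+\kappa(C),\qquad D_a(x)\le88+\theta\,\big(224\,\kappa(C)-14\big).$$

*Proof.* Put $a_e=0$ on inner pairs and $a_e=1$ on far pairs. On a middle pair, oppose $C$: put $a_e=1$ if $C$ joins the pair, and $a_e=0$ otherwise.

The partition pays for every middle pair and every defect. The cover pays $1/2+\theta\beta_e$ for a joined middle pair, $1/2-\theta\beta_e$ for a separated one, and $\theta\beta_e$ for a far pair. Hence

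$$D_a(x)=88+\theta\,\big(2\beta(C)-356+30\big).$$

Now apply Lemma 5. □

*Proof of Theorem 1.* Take $\theta=1/448$. Lemma 6 gives a layer with $D_a(x)>0$ and

$$\frac{D_a(C)}{D_a(x)}\ge\frac{176+\kappa}{88+\kappa/2-1/32}\ge\frac{178}{89-1/32}=\frac{5696}{2847}.\qquad\square$$

By (2), the same bound holds for every convex relaxation on these vertices that contains all partitions and the distance vector of $z^\circ$.

*Proof of Corollary 4.* The question is whether $\min_C\operatorname{Exc}_2(C)\le0$. It lies in NP by (1). This minimum is additive over disjoint unions, because $\psi_2(0)=0<\varphi_2(0)$.

For $z^{1/448}$ the minimum is $1/16$. Lemma 6 gives the lower bound, and (1) shows that $\{HAB,B',A'\}$ attains it.

It is NP-hard to decide whether a complete signed graph has a partition with at most $k$ disagreements (Bansal et al., 2004). Let the graph have $n$ vertices and $m$ pairs. By adding vertices with no positive pairs, we may assume that $m-2k\ge n$. Put $\delta=1/(32(m-2k))$. Give weight $1/2-\delta$ to the whole vertex set and weight $2\delta$ to each positive pair, and complete the cover with singletons.

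In this cover $y_e=1/2\pm\delta$, according to the sign of $e$. A partition with $d$ disagreements therefore has excess $2\delta(2d-m)$. The disjoint union with $z^{1/448}$ has minimum excess $4\delta(d_{\min}-k)$, which is nonpositive exactly when $d_{\min}\le k$. □

## 4 FROM UNIVERSAL ROUNDING TO THE INTEGRALITY GAP

The fractional cost in Lemma 6 depends on $\kappa(C)$. In an integrality gap, the cover is charged for its most expensive layer, and this would erase the gain. The following gadget removes the dependence.

### 4.1 An equalizing gadget

Let $q$ be an odd prime. The vertices are the points of $\mathbb F_q^2$, which form $m=q^2(q^2-1)/2$ pairs. Mark half of the $q+1$ directions. Call a line or a pair *marked* if its direction is marked. For $0<\gamma\le1/3$, put

$$x_e=\frac{1-\gamma}2\ \text{ on marked pairs},\qquad x_e=\frac{1+\gamma}2\ \text{ on the others}.\tag{3}$$

These values lie in $[1/3,2/3]$, so they form a metric. For $\gamma=1/q$ they are induced by a cover: give weight $(q-1)/(2q)$ to the whole plane and weight $1/q$ to each marked line.

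**Lemma 7.** *For every partition $C$ of the plane and every integer $0\le h\le m/2$, there is a signed layer $a$ with*

$$D_a(C)\ge m-h,\qquad D_a(x)\le\frac m2+\gamma\Big(\frac{q^3}2-h\Big).$$

*Proof.* For a direction $d$, let $L_d$ be the 0/1 matrix recording whether two points, possibly equal, lie on a common line of direction $d$. Let $J$ be the all-ones matrix. Then

$$L_d^2=qL_d,\qquad L_dL_{d'}=J\quad(d\ne d'),\qquad \sum_dL_d=qI+J.$$

Let $M=\sum_d\pm L_d$, with a plus sign on the marked directions. Its entries are $0$ on the diagonal, $1$ on marked pairs, and $-1$ elsewhere. The signs sum to zero, so

$$M^2=q(qI+J)-(q+1)J=q^2I-J.$$

Thus $\|M\|\le q$.

Start with the layer that is 0 on marked pairs and 1 on the others. Its fractional cost is $m(1-\gamma)/2$. The number of pairs on which $C$ pays nothing is

$$\alpha=\frac m2+\frac12\sum_{K\in C}\mathbf 1_K^{\top}M\mathbf 1_K\le\frac{m+q^3}2 .$$

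Flip the layer on $\max\{\alpha-h,0\}$ of these pairs. Each flip adds 1 to $D_a(C)$ and $\gamma$ to $D_a(x)$. Afterwards $C$ pays for all but at most $h$ pairs. Since $h\le m/2$, the number of flips is at most $(m+q^3)/2-h$, which gives the second bound. □

### 4.2 The gap instance

*Proof of Theorem 2(i).* Take $q=127$, $\gamma=1/q$ and $\theta=1/(224q)$. Let $N=m/4$, which is an integer. Form the disjoint union of the plane and $N$ copies of $z^\theta$.

Let $C$ be any partition of the union, and let $\kappa_i$ be the value of $\kappa$ for its restriction to copy $i$. Build a layer $a^C$ as follows:

- use Lemma 6 on each copy;
- use Lemma 7 on the plane, with $h=\sum_i\kappa_i\le2N=m/2$;
- put $a_e=1$ between components, where the cover then pays nothing.

The terms involving $h$ cancel in both costs:

$$D_{a^C}(C)\ge(176N+h)+(4N-h)=180N,$$

$$D_{a^C}(x)\le\Big(88N+\frac hq-\frac N{16q}\Big)+\Big(2N+\frac{q^2}2-\frac hq\Big)=N\Big(90-\frac1{16q}+\frac4{q^2-1}\Big).$$

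For $q=127$, the last bracket equals $90-\frac1{2032}+\frac1{4032}$, which is less than $90-0.00024$.

Take as input the layers $a^C$, one for each partition. Every partition has $\Phi_\infty\ge180N$. The gap is therefore greater than $180/(90-0.00024)>2.000005$. □

The number $L$ of layers is large but fixed. The $\ell_p$ and $\ell_\infty$ norms differ by a factor of at most $L^{1/p}$. Hence the gap for the $\ell_p$ objective also exceeds two for all sufficiently large finite $p$.

## 5 LOWER BOUNDS FOR METRICS

Take five groups of $n$ vertices, with $n$ even, and fix $0<t\le1/2$. Put distance $t$ between different groups and distance $2t$ within a group. This is a metric, and it has $10n^2$ cross pairs.

Suppose that a partition $C$ joins $k$ pairs within groups and $j$ cross pairs. A part with $n_i$ vertices in group $i$ satisfies

$$\sum_{i<i'}n_in_{i'}\le2\sum_in_i^2=4\sum_i\binom{n_i}2+2\sum_in_i .$$

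Summing over the parts gives $j\le4k+10n$. Also $j\le10n^2$. Hence $j\le4\kappa+10n$, where now $\kappa=\min\{k,5n^2/2\}$.

Choose the layer that equals 1 within groups and opposes $C$ on every cross pair. Its fractional cost is $10n^2t+(1-2t)\big(j+5\binom n2\big)$. Therefore

$$D_a(C)\ge10n^2+\kappa,\qquad D_a(x)\le10n^2t+(1-2t)\Big(\frac{5n^2}2+4\kappa+10n\Big).\tag{4}$$

*Proof of the lower bounds in Theorem 3.* For $t=15/34$, (4) gives

$$D_a(x)\le\frac8{17}(10n^2+\kappa)+\frac{20n}{17}.$$

So every partition loses a factor of at least $17/(8+2/n)$ in some layer. Letting $n$ grow proves $\rho_{\rm met}\ge17/8$.

For the gap, take $t=11/24$. Then (4) gives

$$D_a(x)\le\frac{115}{24}n^2+\frac\kappa3+n.$$

Add a disjoint copy of the plane (3) with $\gamma=1/3$. Let $n$ be the largest even integer with $5n^2\le m$. As $q\to\infty$, we have $m=(5+o(1))n^2$ and $q^3=o(n^2)$.

Given a partition $C$ of the union, use the layer above on the groups. Use Lemma 7 on the plane with $h=\kappa\le m/2$, and put $a_e=1$ between the two components. The terms in $\kappa$ cancel, leaving

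$$D_a(C)\ge15n^2,\qquad D_a(x)\le\Big(\frac{115}{24}+\frac52+o(1)\Big)n^2,$$

uniformly in $C$. With one such layer for each partition, the ratio tends to $15\cdot24/175=72/35$. □

## 6 UPPER BOUNDS

### 6.1 Removing one part at a time

Fix two functions $\varphi,\psi$ of $y$. For $T\subseteq U\subseteq V$, put

$$G_U(T)=\sum_{e\in\binom T2}\varphi(y_e)+\sum_{u\in T,\ v\in U\setminus T}\psi(y_{uv}).$$

Suppose that every nonempty $U$ has a nonempty subset $T$ with $G_U(T)\le0$. Removing such sets repeatedly counts each pair once. It therefore produces a partition with

$$\sum_{\text{joined}}\varphi(y_e)+\sum_{\text{separated}}\psi(y_e)\le0.\tag{5}$$

Given a threshold, call a pair *close* if its value $y$ is at least that threshold. The *ball* $T_u$ consists of $u$ and the vertices of $U$ close to it.

Expand $\sum_{u\in U}G_U(T_u)$, and group its terms by the set formed by $u$ and the pair being counted. A two-element set contributes $2\varphi(y)$ if it is close and $2\psi(y)$ otherwise. A triple with values $y_1\ge y_2\ge y_3$ contributes as follows.

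| Close pairs in the triple | Contribution |
|---|---|
| 0 | $0$ |
| 1 | $\psi(y_2)+\psi(y_3)$ |
| 2 | $\psi(y_1)+\psi(y_2)+\varphi(y_3)$ |
| 3 | $\varphi(y_1)+\varphi(y_2)+\varphi(y_3)$ |

If the total is nonpositive, some ball can be removed.

*Proof of the upper bound in Theorem 3.* Use $\varphi_3,\psi_3$ and threshold $1/2$. Close pairs have $\varphi_3\le0$, and the other pairs have $\psi_3\le0$. A triple with two close pairs contributes $3(y_1+y_2-y_3-1)$, which is nonpositive by the triangle inequality. So (5) gives a partition with $\operatorname{Exc}_3\le0$. □

### 6.2 Two multipliers

For a cover, set $\mu=169/90$, so that $27\mu+6=28\cdot2.025$. Define the pair budget

$$b(y)=\frac{y\,\varphi_\mu(y)+2(1-y)\,\psi_\mu(y)}{2-y}.$$

**Lemma 8.** *Every cover has partitions $C_1,C_2$ with*

$$\operatorname{Exc}_\mu(C_1)\le\sum_eb(y_e),\qquad \operatorname{Exc}_6(C_2)\le-27\sum_eb(y_e).$$

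*For an explicit cover they can be found in deterministic polynomial time.*

*Proof of Theorem 2(ii), given Lemma 8.* Let $R=\Phi_\infty(x)$. By (1),

$$27\,\Phi_\infty(C_1)+\Phi_\infty(C_2)\le27\big(\mu R+\operatorname{Exc}_\mu(C_1)\big)+6R+\operatorname{Exc}_6(C_2)\le28\cdot2.025\,R.\qquad\square$$

To construct $C_2$, we use threshold $0.4$ and the functions

$$\varphi=\varphi_6+27b,\qquad \psi=\psi_6+27b.$$

Write $\delta=y-1/2$. Substitution gives

$$\varphi(y)=\begin{cases}1-56.7y+\dfrac{27y}{2-y},&\delta\le-\frac{45}{169},\\[2mm] 16.9\delta-\dfrac{270.4\,\delta^2}{3-2\delta}+\max\{-0.35-6\delta,\ -1.35+6\delta\},&|\delta|\le\frac{45}{169},\\[2mm] \dfrac{54(1-y)}{2-y}-56.7(1-y),&\delta\ge\frac{45}{169}.\end{cases}\tag{6}$$

The difference $\psi-\varphi$ equals $12\delta$ clipped to $[-1,1]$. Finally, let

$$f(y)=\max\{0.58-9\delta,\,0\}\ \text{ for }y\ge0.4,\qquad f(y)=0\ \text{ for }y<0.4.$$

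**Lemma 9 (Pair estimates).**

*(a) If $y\ge0.4$, then $\varphi+f^2\le0$ and $\psi+f^2\le1$.*

*(b) If $0.4\le y\le0.7$, then $\psi\le-0.35+22.9\delta-64.5\delta^2$.*

*(c) If $y<0.1$, then $\varphi\le1-41y$. If $0.1\le y<0.4$, then $\varphi\le-2$. In both cases $\psi\le0$.*

*Proof.* (a) For $-0.1\le\delta\le1/12$,

$$-\varphi-(0.58-9\delta)^2=0.0136-0.46\delta+\Big(\frac{270.4}{3-2\delta}-81\Big)\delta^2 .$$

The bracket is positive, which suffices when $\delta\le0$. When $\delta\ge0$ the bracket exceeds 9, and $0.46^2<4\cdot9\cdot0.0136$.

For $\delta\ge1/12$ we have $f=0$. In the second range of (6),

$$(3-2\delta)\,\varphi=-4.05+71.4\delta-316.2\delta^2.$$

This is negative, since its discriminant is $5097.96-5122.44<0$. The third expression in (6) is also nonpositive. The bound on $\psi$ follows from $\psi\le\varphi+1$.

(b) In this range,

$$\psi=16.9\delta-\frac{270.4\,\delta^2}{3-2\delta}+\max\{-0.35+6\delta,\ -1.35-6\delta\}.$$

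The fraction is at least $84.5\delta^2$. The maximum is at most $-0.35+6\delta+20\delta^2$, because $(1+10\delta)(1+2\delta)\ge0$.

(c) In the first range of (6) we have $y<1/4$, so $\varphi\le1-41y$. This is below $-2$ once $y\ge0.1$. In the second range, $\varphi$ is increasing for $\delta\le0$ and equals $-2.285$ at $\delta=-0.1$. Finally, $\psi=\varphi-1$ whenever $y<0.4$. □

### 6.3 Constructing the two partitions

*Proof of Lemma 8.* For $C_1$, apply Section 6.1 to $\varphi_\mu-b$ and $\psi_\mu-b$. The support sets containing both ends of a pair have total weight $y$. Those containing exactly one end have total weight $2(1-y)$. The definition of $b$ therefore gives

$$\sum_Sz_S\,G_U(S\cap U)=0.$$

So some nonempty intersection $S\cap U$ can be removed, and (5) is the claimed bound.

For $C_2$, use the functions $\varphi,\psi$ of Section 6.2. For each $u\in U$, draw $S\ni u$ with probability $z_S$, and put

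$$Z_u=\sum_{v\in U\setminus\{u\}}f(y_{uv})\big(\mathbf 1[v\in S]-y_{uv}\big).$$

It suffices to prove

$$\sum_{u\in U}G_U(T_u)+2\sum_{u\in U}\mathbb EZ_u^2\le0.\tag{7}$$

The second sum adds $4f^2y(1-y)\le f^2$ to each pair. To each triple it adds one term

$$4f(y_{uv})f(y_{uw})(y_{uvw}-y_{uv}y_{uw})\le f(y_{uv})f(y_{uw})\tag{8}$$

for each of its three vertices $u$. The inequality holds because two indicators have covariance at most $1/4$. The term vanishes unless both pairs at $u$ are close.

By Lemma 9(a,c), pairs contribute at most zero. So do triples with at most one close pair. Write $f_i=f(y_i)$ and $\delta_i=y_i-1/2$. A triple with three close pairs contributes at most

$$\sum_i\varphi(y_i)+\sum_{i<j}f_if_j\le\sum_i\big(\varphi(y_i)+f_i^2\big)\le0 .$$

It remains to treat $y_1,y_2\ge0.4>y_3$.

**Case $y_3\ge0.1$.** By (8) and Lemma 9(a,c), the contribution is at most

$$\big(\psi(y_1)+f_1^2\big)+\big(\psi(y_2)+f_2^2\big)-2\le0.$$

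**Case $y_3<0.1$.** Put $\sigma=\delta_1+\delta_2$. The triangle inequality gives $\sigma\le y_3$. Hence $\delta_1,\delta_2\le0.2$ and $4y_3-2\sigma\ge0$. Let

$$P=(0.58-9\delta_1)(0.58-9\delta_2)=0.3364-5.22\sigma+81\delta_1\delta_2 .$$

We claim that the single term (8) is at most

$$2.2\,(4y_3-2\sigma)-0.9P.\tag{9}$$

The two factors of $P$ have positive sum. So if $f_1f_2=0$, then $P\le0$ and (9) is nonnegative, as required.

Otherwise both $\delta_i$ lie in $[-0.1,0.065]$, and $f_1f_2=P\le1.48^2<2.2$. Moreover,

$$y_{uvw}\le y_3,\qquad 4y_1y_2=1+2\sigma+4\delta_1\delta_2\ge0.9+2\sigma.$$

The term is thus at most $P(4y_3-2\sigma-0.9)$, which proves the claim.

Adding (9) to the estimates of Lemma 9(b,c) bounds the contribution of the triple by

$$-0.00276-\big(32.2\,y_3-23.198\,\sigma\big)-\big(64.5\,\delta_1^2+72.9\,\delta_1\delta_2+64.5\,\delta_2^2\big).$$

The first bracket is nonnegative because $y_3\ge\max\{\sigma,0\}$. The second is a positive definite form. This proves (7), so some ball can always be removed, and (5) gives $C_2$.

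Each construction takes at most $|V|$ steps. A step evaluates a rational score for each support set or for each ball, so the running time is polynomial. □

## 7 CONCLUSION

The universal factor of the cluster LP lies strictly above two, and so does its worst-layer gap. The factor 2.030 can therefore be improved by less than 0.0293. For the worst-layer objective it can be improved to 2.025. Under both measures, the metric LP is strictly weaker than the cluster LP.

The exact constants remain open, including whether $\rho_{\rm met}=17/8$ and whether $\Gamma_{\rm cl}<\rho_{\rm cl}$. Our bound 2.025 chooses between two partitions after seeing the layers, so it does not bound $\rho_{\rm cl}$.

Our example also identifies a point that any convex relaxation with universal factor two must exclude, namely $z^\circ$. Requiring a distribution over partitions on every five vertices does exclude it, by the argument of Section 3.1. We do not know whether that requirement is enough for factor two.

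## REPRODUCIBILITY STATEMENT

All constructions and constants appear in the text. No proof depends on a program or a stored certificate.
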